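# Outage Exponents of Event-Triggered Status Update: The Optimum and the Price of Few Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhou, Niu and Cheng track $N$ random-walk sources over one shared channel by letting a node contend once its error crosses a single threshold. We determine how far this design can be improved when the cost is the outage probability, i.e., the fraction of time that an error reaches its tolerance. For identical nodes, a reliable channel and tolerance $c\sqrt N$ with fixed $c>1$, the smallest outage probability of any causal scheduler is $\exp(-(1+o(1))(c-1)^2N/\ln N)$. In the same setting and for each fixed $J$, the best scheduler that monitors the nodes through $J$ fixed thresholds attains $\exp(-\Theta(N^{1-1/(2J)}))$. Hence a single threshold cannot beat $\exp(-O(\sqrt N))$, even with perfect contention resolution, and no fixed number of thresholds reaches the optimum. The first result is a case of a formula for unequal tolerances and a common transmission error probability. That formula holds when the tolerances exceed sustainable levels of order $\sqrt N$ by a margin that is $\Omega(\sqrt N)$ and $o(N)$. Signalling overhead is not charged.

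## I. Introduction

In many monitoring systems a tracking error is harmless until it reaches a tolerance. The relevant metric is then the probability of such an outage. The unified sampling and scheduling framework of Jiang, Zhou, Niu and Cheng [1] admits this metric as a threshold-type error function. Their scheme, event-triggered status update (ETSU), lets all nodes whose Whittle index exceeds one threshold contend with equal probability. Its design rests on a relaxed problem and a mean-field limit. On a reliable channel with spare capacity, however, the relaxed problem has no outage at all, so it cannot tell how much room for improvement remains.

Existing works approach this question from three sides. Signal-aware sampling and scheduling of Wiener, random-walk and Gauss–Markov sources has been studied under mean squared error [2]–[4]. Outage exponents are known for the age of information (AoI) [5], [6], which does not depend on the source trajectories. In statistical physics, Vilk, Assaf and Meerson [7] study $N$ Brownian particles of which the farthest is reset at Poisson times. They argue non-rigorously, and check numerically, that a distant target is reached by one breakaway particle, with an exponent of order $\sqrt N$.

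A related adversarial problem is the cup game [8], [9], recently also studied with approximate observations [10]. Its bounds concern the backlog caused by a filler with a fixed budget per step.

To our knowledge, the optimal outage exponent for the model of [1] has not been determined. We make two contributions.

1) We find it to first order, for a common transmission error probability and tolerances satisfying Assumption 1 below. With identical tolerances $c\sqrt N$, $c>1$, and a reliable channel, it is $(1+o(1))(c-1)^2N/\ln N$. If instead the error probability is a fixed positive number, it is of order $\sqrt N$, as the picture in [7] suggests.

2) For identical tolerances $c\sqrt N$, $c>1$, and a reliable channel, we show that the best exponent with $J$ fixed thresholds is $\Theta(N^{1-1/(2J)})$ for every fixed $J$. ETSU is subject to the converse for $J=1$.

Several techniques are borrowed. The shrinking group in the first converse adapts the harmonic construction of Dietz and Sleator [8]. Exponential drift bounds follow Hajek [11]. Exponential potentials and the counting of randomly offset threshold crossings are used for cup games in [9].

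## II. System Model and Preliminaries

### A. Outage Metric

Let $d_n(t)$ be the status difference of node $n$ at the start of slot $t$, with $d_n(0)=0$. In each slot at most one node is scheduled. The channel fails with probability $p_{\mathsf e}$, independently over slots and without the scheduler's prior knowledge. Put $d_n^\circ(t)=0$ if node $n$ is successfully updated, and $d_n^\circ(t)=d_n(t)$ otherwise. Then

$$d_n(t+1)=\big(d_n^\circ(t)+a_n(t)\big)^+,\tag{1}$$

where the steps $a_n(t)$ are independent and uniform on $\{-1,1\}$. This is the difference chain from which the index of [1] is derived, in which state $0$ is left with probability $1/2$. As there, the controller holds the last value it received.

Node $n$ has an integer tolerance $D_n$ and error function $\delta_n(d)=\mathbb 1\{d\ge D_n\}$. The outage probability and outage exponent of a policy $\pi$ are

$$\overline\Delta_\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{n=1}^N\Pr\{d_n(t)\ge D_n\},\qquad E_\pi=-\ln\overline\Delta_\pi .$$

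Charging the error after the update instead shifts the tolerances by at most one, which affects none of our results. Let $E^*$ be the supremum of $E_\pi$ over all causal, possibly randomized, policies that observe every node. Asymptotic statements refer to $N\to\infty$, and $D_n$ and $p_{\mathsf e}$ may depend on $N$.

### B. Sustainable Levels and the Margin

Without updates, the chain (1) needs $b(b+1)$ slots on average to reach level $b$ from $0$. Keeping a node below $b$ therefore uses about $b^{-2}$ updates per slot. Define the *margin* $z<\min_nD_n$ and the *sustainable levels* $B_n$ by

$$\sum_{n=1}^N(D_n-z)^{-2}=1-p_{\mathsf e},\qquad B_n=D_n-z.\tag{2}$$

For identical tolerances, $z=D-\sqrt{N/(1-p_{\mathsf e})}$.

**Assumption 1.** For a constant $C_0\ge1$ and all $n$,
$$\sqrt N/C_0\le B_n\le C_0\sqrt N,\qquad z\ge\sqrt N/C_0,\qquad z=o(N).$$

Suppose that $p_{\mathsf e}=0$ and that the constraint of one update per slot only had to hold on average, as in Whittle's relaxation. Under Assumption 1 one could update each node at level $D_n-1$ and have zero outage. All outage on a reliable channel is thus caused by the per-slot constraint.

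## III. Optimal Outage Exponent

Define
$$L=\ln(N/z),\qquad \kappa=\operatorname{arccosh}(1/p_{\mathsf e}),\qquad \lambda_*=\min\{\kappa,z/L\},$$
with $\kappa=\infty$ if $p_{\mathsf e}=0$.

> **Theorem 1 (Optimal Outage Exponent).** Under Assumption 1, $E^*=(1+o(1))\,\mathcal E$, where
> $$\mathcal E=\lambda_*z-\frac{\lambda_*^2L}{2}=\begin{cases}z^2/(2L),&\kappa\ge z/L,\\ \kappa z-\kappa^2L/2,&\kappa<z/L.\end{cases}$$

*Proof:* The converse is proved in Appendix B, and achievability in Appendix C. ∎

The mechanism is as follows. Under any policy, many nodes are often close to their sustainable levels. The scheduler can remove only one of them per slot. If the $k$ survivors each drift upward at speed $\lambda/k$, then the last of them advance by about $\lambda L$, at a cost of about $\lambda^2L/2$ in the exponent. Any remaining distance is covered by one node during a run of channel failures, at cost $\kappa$ per unit.

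The following policy attains $(1-O(\eta)-o(1))\mathcal E$ for small fixed $\eta>0$.

> **Token policy.** Let $b_n=\lceil(1+\eta)B_n\rceil$.
>
> *Triggering:* Node $n$ keeps a counter $v_n\in\{0,\dots,b_n-1\}$, which moves to $(v_n+a_n(t))^+$ in every slot regardless of updates. When it would reach $b_n$, it returns to $0$ and the node earns a token. The counters start independently in their stationary laws.
>
> *Scheduling:* Among the nodes that hold a token, schedule one with the largest $d_n-b_n$. A successful update spends one token.

**Remark 1.** For identical nodes, Proposition 1 of [1] states that serving the largest difference is optimal. Theorem 1 then gives the exponent of that index policy. Our proofs do not use this proposition.

## IV. Status Update with Finitely Many Thresholds

The token policy compares exact differences, whereas ETSU uses a single comparison at each node. The following definition covers the intermediate designs.

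**Definition 1 ($J$-Threshold Policy).** Each node $n$ has fixed integer thresholds $1\le b_{n,1}\le\dots\le b_{n,J}$, which may depend on $N$. The decision in slot $t$ may depend only on:

- an independent random seed;
- the bits $\mathbb 1\{d_n(t')\ge b_{n,j}\}$ for all $n$, $j$ and $t'\le t$;
- the trajectory of each node up to its latest update.

Let $E_J^*$ be the supremum of $E_\pi$ over such policies and over all choices of thresholds.

> **Theorem 2 (Outage Exponent with $J$ Thresholds).** Fix $J\ge1$ and $c>1$. If $p_{\mathsf e}=0$ and all tolerances equal $D=(c+o(1))\sqrt N$, then
> $$E_J^*=\Theta\big(N^{1-1/(2J)}\big),$$
> where the constants depend only on $c$ and $J$.

*Proof:* The converse is proved in Appendix D, and achievability in Appendix E. ∎

Here the scheduler cannot see which nodes move between two consecutive thresholds. A group of $k$ nodes keeps it busy for order $k$ slots, during which $k'$ of them can cross the gap at a cost of order $k'N/k$. With a budget $\Lambda$ in the exponent, the group therefore shrinks by a factor $\Lambda/N$ per gap. The first group has size of order $\Lambda$. The last must have size of order $\sqrt N$, because a single node needs that many slots to cross the final gap. This gives $\Lambda(\Lambda/N)^{J-1}\asymp\sqrt N$.

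**Corollary 1 (Limit of ETSU).** Let all tolerances equal $(c+o(1))\sqrt N$ with fixed $c>1$. ETSU with the two-valued mapping $\Psi$ of [1] has outage exponent $O(\sqrt N)$. This holds for every threshold, every transmission probability and every error function used to compute the index, even if contention takes no time and collisions are eliminated.

*Proof:* The index is non-decreasing in $d_n$, so whether a node contends depends on one threshold bit. Contention outcomes and channel failures can be generated from the seed, with a failed slot treated as an idle one. The converse of Theorem 2 applies with $J=1$. ∎

## V. Case Study: Tolerance $2\sqrt N$

Consider identical nodes with $D=\lceil2\sqrt N\rceil$ on a reliable channel.

| Scheduler | Outage exponent |
|---|---|
| Independent of the sources, e.g., AoI-based | $O(1)$ |
| ETSU | $O(N^{1/2})$ |
| Best with one threshold | $\Theta(N^{1/2})$ |
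| Best with two thresholds | $\Theta(N^{3/4})$ |
| Best with three thresholds | $\Theta(N^{5/6})$ |
| Optimal | $(1+o(1))N/\ln N$ |

For the first row, at least half of the nodes have not been updated in the last $\lfloor N/2\rfloor$ slots. By the central limit theorem, each of these is in outage with probability bounded away from zero.

The polynomial gain from additional thresholds depends on a reliable channel. For fixed $p_{\mathsf e}\in(0,3/4)$, Theorem 1 gives
$$E^*=(1+o(1))\operatorname{arccosh}(1/p_{\mathsf e})\big(2-(1-p_{\mathsf e})^{-1/2}\big)\sqrt N .$$
The full exponent $N/\ln N$ is recovered once $\ln(1/p_{\mathsf e})\ge2\sqrt N/\ln N$.

## VI. Conclusions

For identical random-walk sources with tolerance $c\sqrt N$, $c>1$, on a reliable channel, the $O(\sqrt N)$ outage exponent of ETSU can be raised to $(1+o(1))(c-1)^2N/\ln N$ and no further. Each additional threshold gains a power of $N$, and Theorem 2 identifies that power exactly.

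Both converses apply to decentralized protocols with the corresponding information. Our achievability results use a coordinator, and we do not determine what remains achievable when its signalling is charged. The constants in Theorem 2, and margins outside Assumption 1, also remain open.

## Appendix A: Auxiliary Results

If a law $\tilde P$ has relative entropy $\mathsf D$ with respect to $P$, the data processing inequality gives, for every event $A$,
$$P(A)\ge\exp\big(-(\mathsf D+\ln2)/\tilde P(A)\big).\tag{3}$$
A $\pm1$ step of mean $v$ has relative entropy $(1+O(v^2))v^2/2$ with respect to a fair step, and this is never more than $v^2$.

**Lemma 1.** Let $S_t$ be a simple random walk started at $0$, and let $0\le v\le1/2$. Then
$$\Pr\{|S_t-vt|\le2\sqrt\tau\ \text{ for all }t\le\tau\}\ge\exp(-1-2v^2\tau).$$

*Proof:* If the steps have mean $v$, the event has probability at least $3/4$ by Kolmogorov's inequality. Apply (3). ∎

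Let $H_b$ be the time that the chain (1), without updates, needs to reach $b$ from $0$. The function $d(d+1)$ has drift $1$ in every state, so $\mathbb EH_b=b(b+1)$. The next lemma is a classical type of bound from reliability theory.

**Lemma 2.** Let $X=H_b+\tau$ for an integer $\tau\ge0$, and let $\mu=\mathbb EX$. Consider the stationary renewal process with gaps distributed as $X$. Its first point $X_0$ has mean at most $\mu$, and its number $R$ of points in any $\ell$ consecutive slots satisfies
$$\mathbb Ee^{sR}\le\exp\big((e^s-1)\ell/\mu\big),\qquad s\ge0.$$

*Proof:* Copies of the chain driven by the same steps stay ordered. Hence $\Pr\{X>i+j\}\le\Pr\{X>i\}\Pr\{X>j\}$ for $\tau=0$, and adding $\tau$ preserves this inequality. It follows that
$$\Pr\{X_0>j\}=\mu^{-1}\sum_{i\ge0}\Pr\{X>i+j\}\le\Pr\{X>j\}.$$
This bounds $\mathbb EX_0$. It also shows that the count in the $j$ slots after a point is stochastically at most the stationary count in $j$ slots.

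Write $e^{sR}-1$ as the sum, over the points in the window, of $(e^s-1)e^{sR'}$, where $R'$ counts the later points in the window. Each slot is a point with probability $1/\mu$. Thus $f(\ell)=\mathbb Ee^{sR}$ satisfies
$$f(\ell)\le1+\frac{e^s-1}{\mu}\sum_{j<\ell}f(j).$$
Induction gives $f(\ell)\le(1+(e^s-1)/\mu)^\ell$. ∎

Assumption 1 implies $1-p_{\mathsf e}\ge C_0^{-2}$, so $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$. It also implies $L\to\infty$ and $L=O(\ln N)$. For large $N$ we therefore have
$$\lambda_*\ge\kappa_0,\qquad \lambda_*z/2\le\mathcal E\le\lambda_*z,\qquad \ln N=o(\mathcal E).$$
Below, $N$ is always sufficiently large, and auxiliary symbols are local to each appendix.

## Appendix B: Proof of Theorem 1, Converse

Fix any policy and $\eta\in(0,1)$. All estimates are uniform in the policy. Put
$$y=\sqrt N/L,\qquad K=\lfloor N/(5C_0^4L^2)\rfloor .$$
Let $G(t)$ count the nodes with $d_n(t)\ge B_n-y-2$. Call slot $t$ *crowded* if $G(t)\ge K$.

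**Step 1: crowded slots are not rare.** Put $A_n=B_n-y$, $\alpha_n=1/(A_nB_n)$ and $\beta_n=1/(A_ny)$. Define
$$F_n(x)=\alpha_nx^2-\beta_n\big((|x|-A_n)^+\big)^2\quad\text{for }|x|\le B_n,$$
and $F_n(x)=1$ otherwise. This function is even and continuously differentiable, takes values in $[0,1]$, and satisfies $F_n''\ge2\alpha_n-2\beta_n\mathbb 1\{|x|>A_n\}$ almost everywhere.

Consider $\sum_nF_n(d_n+\frac12)$. A successful update lowers it by at most $1$. Since $F_n(-\frac12)=F_n(\frac12)$, the reflection in (1) has no effect on it. The step of node $n$ therefore raises its mean by at least $\alpha_n-\beta_n\mathbb 1\{d_n(t)\ge A_n-2\}$.

We have $\alpha_n\ge B_n^{-2}+yB_n^{-3}$ and $\beta_n\le2C_0/(y\sqrt N)$. By (2), the expected change of the sum in slot $t$ is at least
$$\frac{y}{C_0^3\sqrt N}-\frac{2C_0}{y\sqrt N}\,\mathbb EG(t).$$
The sum is bounded, so the lower time average of $\mathbb EG(t)$ is at least $y^2/(2C_0^4)\ge2K$. Since $G\le K+N\,\mathbb 1\{G\ge K\}$, the lower time average of the probability of a crowded slot is at least $1/N$.

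**Step 2: a shrinking group advances.** Condition on any history ending in a crowded slot, and form a group of $K$ nodes counted by $G$. Let $m=\lceil z\rceil$ and $0<\lambda\le2z/L$.

In each of the next $K-m$ slots, delete one member after the transmission. Delete the updated node if it is a member, and otherwise the member of smallest index. Define a new law $\tilde P$ under which, when $k$ members remain, each of them takes a step of mean $\lambda/k$. All other randomness is unchanged.

Here $k$ runs from $K-1$ down to $m$, so $\lambda/k\le2/L$, and
$$\sum_{k=m}^{K-1}\frac1k=L-2\ln L+O(1).$$
By the chain rule, the relative entropy of $\tilde P$ is $(1+o(1))\lambda^2L/2$.

Apply the Azuma–Hoeffding inequality to each original member. With $\tilde P$-probability at least $1-1/N$, no member's step sum falls more than $2\sqrt{K\ln N}$ below the sum of its conditional means. This deviation is $o(z)$: if $z\le N^{3/4}$, then $L\ge\frac14\ln N$ and $K\ln N=o(N)$, and otherwise the claim is immediate.

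A surviving member has never been updated, and reflection can only increase its difference. Also $y=o(z)$ and $\lambda\ln L=o(z)$. By (3), with probability at least $\exp(-(1+o(1))\lambda^2L/2-1)$ under the true law, some node ends this phase with
$$D_n-d_n\le z-\lambda L+o(z).\tag{4}$$

**Step 3: reaching the tolerance.** If $\kappa\ge z/L$, take $\lambda=(1+\eta)z/L$. Then (4) is an outage.

If $\kappa<z/L$, take $\lambda=\kappa$ and $h=\lceil z-\kappa L+\eta z\rceil$. Let $T_h$ be the time until the subsequent step sum $S_t$ of the node in (4) reaches $h$. An outage occurs if the channel fails in all of these $T_h$ slots.

The martingale $p_{\mathsf e}^te^{\kappa S_t}$ is bounded up to time $T_h$, so $\mathbb Ep_{\mathsf e}^{T_h}=e^{-\kappa h}$. The part with $T_h>N$ contributes at most $p_{\mathsf e}^N\le\frac12e^{-\kappa h}$, because $h=o(N)$ and $(\ln\cosh\kappa)/\kappa$ is bounded away from zero.

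In both cases, an outage follows a crowded slot within $2N$ slots with conditional probability at least $e^{-(1+4\eta)\mathcal E}$. Averaging over time and using Step 1,
$$\overline\Delta_\pi\ge\frac{e^{-(1+4\eta)\mathcal E}}{N^2(2N+1)}.$$
Since $\ln N=o(\mathcal E)$ and $\eta$ is arbitrary, $E^*\le(1+o(1))\mathcal E$. ∎

## Appendix C: Proof of Theorem 1, Achievability

Use the token policy with fixed $0<\eta<1/(4C_0^2)$, and put $\lambda=(1-\eta)\lambda_*$. Constants may depend on $\eta$ and $C_0$.

Let $x_n=(d_n-b_n)^+$ be the excess of node $n$. Let $x_{(k)}$ be the $k$th largest excess, with $x_{(k)}=0$ for $k>N$. Define
$$M_k=\sup_t\mathbb Ee^{\lambda x_{(k)}(t)},\qquad\mathcal C_k=\lambda^{-1}\ln M_k.$$
We will show that $\mathcal C_1\le\lambda_*L/2+o(z)$.

**Step 1: the number of tokens.** Let $Q_n$ be the number of tokens of node $n$, and $Q=\sum_nQ_n$. Induction on (1) gives $d_n\le v_n+b_nQ_n$. Consequently
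$$x_{(k)}\le\frac{\max_nb_n}{k}\,Q.\tag{5}$$
Moreover, every node with positive excess holds a token, so a node of largest excess is scheduled whenever $x_{(1)}>0$.

Let $I(t)$ indicate that the channel works in slot $t$, and let $R(t)$ count the new tokens. Then $Q(t+1)=(Q(t)-I(t))^++R(t)$, so
$$Q(t)\le1+\max_{0\le\ell\le t}\ \sum_{t'=t-\ell}^{t-1}\big(R(t')-I(t')\big).$$
Tokens arrive by independent stationary renewal processes, which are independent of $I$. By (2), their total rate is at most $(1-p_{\mathsf e})/(1+\eta)^2$.

Take $e^s=1+\eta$. By Lemma 2, the sum of length $\ell$ has moment generating function at $s$ at most $\exp(-\ell(1-p_{\mathsf e})\eta^2/(1+\eta)^2)$. Summing over $\ell$ gives
$$\sup_t\mathbb E(1+\eta)^{Q(t)}=O(1).\tag{6}$$

**Step 2: comparing order statistics.** The ratio $\cosh((1-\eta)\kappa)/\cosh\kappa$ decreases in $\kappa$. Hence there is a constant $\gamma\in(0,1/2)$ with $p_{\mathsf e}\cosh\lambda\le1-2\gamma$. Put
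$$g_0=\ln\cosh\lambda,\qquad r=\ln(1/\gamma)/g_0.$$
Since $\lambda$ is bounded away from zero, $r=O(1)$ and $r\lambda=O(1)$.

**Lemma 3.** Let $q,m$ be positive integers. Suppose that $1\le u\le N$, $\lambda u\ge1$ and
$$(1-\eta)u\ge(1+r)\Big(\frac qu+\frac\lambda2\Big).\tag{7}$$
Then
$$\mathcal C_m\le\mathcal C_q+u\ln^+\frac{2N}{\eta m}+O(\ln N).$$

*Proof:* We may assume $m\le N$. Put
$$\phi(x)=e^{x/u}+e^{-(x+1)/u},\qquad Y=\sum_n\phi(x_n),\qquad\nu=\lambda u.$$
The function $\phi$ increases on $x\ge0$, satisfies $e^{x/u}\le\phi(x)\le2e^{x/u}$ there, and has $\phi(-1)=\phi(0)$.

Let $x_n^\circ$ be the excess after the update. Since $x_n(t+1)\le(x_n^\circ+a_n)^+$,
$$Y(t+1)\le Z:=\sum_n\phi(x_n^\circ+a_n)\le e^{1/u}\,Y(t).$$

Condition on a history at time $t$ with $Y\ge N\phi(x_{(q)})/\eta$, and put $w=\phi(x_{(1)})/Y$. Then $Y\le qwY+\eta Y$, so $w\ge1/(2q)$. Also $\phi(x_{(1)})\ge Y/N\ge\phi(0)/\eta$. Thus $x_{(1)}>0$, and a successful update lowers $Y$ by at least $(1-\eta)wY$.

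For $a=\pm1$ we can write
$$\phi(x+a)=\cosh(1/u)\,\phi(x)+a\sinh(1/u)\,\psi(x),$$
with $0\le\psi(x)\le\phi(x)$ for $x\ge0$. Hence
$$\frac ZY\le\cosh(1/u)\exp\Big(-I(1-\eta)w+\tanh(1/u)\sum_n\frac{a_n\psi(x_n^\circ)}{Y}\Big).$$
Using $\sum_n\psi(x_n^\circ)^2\le wY^2$ and $\cosh s\le e^{s^2/2}$, we obtain
$$\mathbb E\big[(Z/Y)^\nu\mid I\big]\le\exp\big(g-I\lambda u(1-\eta)w\big),\qquad g=\frac\lambda{2u}+\frac{\lambda^2w}2.$$
By (7) and $w\ge1/(2q)$, we have $\lambda u(1-\eta)w\ge(1+r)g$.

The ratio $Z/Y$ is also a combination of the variables $e^{\pm a_n/u}$ with non-negative weights of total at most $1$. Jensen's inequality therefore gives $\mathbb E[(Z/Y)^\nu\mid I]\le\cosh\lambda$. Combining the two bounds,
$$\mathbb E(Z/Y)^\nu\le\Phi(g):=p_{\mathsf e}\min\{e^g,\cosh\lambda\}+(1-p_{\mathsf e})e^{-rg}.$$
The function $\Phi$ is convex on $[0,g_0]$ and decreasing afterwards, with $\Phi(0)=1$ and $\Phi(g_0)\le1-\gamma$. Since $g/g_0\ge1/(2u)$, it follows that $\Phi(g)\le1-\gamma/(2u)$.

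On every other history, $Y<(2N/\eta)e^{x_{(q)}/u}$. Therefore
$$\mathbb EY(t+1)^\nu\le\Big(1-\frac\gamma{2u}\Big)\mathbb EY(t)^\nu+e^\lambda(2N/\eta)^\nu M_q.$$
As $Y(0)\le2N$, this gives $\sup_t\mathbb EY^\nu\le(2u/\gamma)e^\lambda(2N/\eta)^\nu M_q$. The lemma follows from $Y\ge me^{x_{(m)}/u}$. ∎

**Step 3: choice of scales.** Set
$$q_1=\lceil z^2L^{-3/4}\rceil,\qquad q_2=\lceil z^2L^{-5}\rceil,\qquad q_3=\lceil z/L\rceil.$$
We have $\lambda\max_nb_n/q_1=O(L^{-1/4})$. By (5) and (6), $\mathcal C_{q_1}=O(1)$.

Apply Lemma 3 with $(q,u,m)=(q_1,\,zL^{-1/4},\,q_2)$. Condition (7) holds because $q_1/u$ and $\lambda$ are both $o(u)$. Since $N/q_2=O(L^5)$,
$$\mathcal C_{q_2}=O\big(zL^{-1/4}\ln L+\ln N\big)=o(z).$$

Next apply it with $(q,u,m)=(q_2,\ \lambda_*/2+zL^{-2},\ q_3)$. The left side of (7) is $\lambda/2+(1-\eta)zL^{-2}$, and the right side is $\lambda/2+O(1+zL^{-3})$. So (7) holds, and
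$$\mathcal C_{q_3}\le(\lambda_*/2+zL^{-2})(L+\ln L+O(1))+o(z)=\lambda_*L/2+o(z).$$

It remains to show that $\mathcal C_1\le\mathcal C_{q_3}+o(z)$. There are two cases.

- Suppose $p_{\mathsf e}e^\lambda\le1/2$. If the channel works, $x_{(k)}(t+1)\le x_{(k+1)}(t)+1$. In any case, $x_{(k)}(t+1)\le x_{(k)}(t)+1$. Thus $\mathbb Ee^{\lambda x_{(k)}(t+1)}\le e^\lambda M_{k+1}+\frac12\mathbb Ee^{\lambda x_{(k)}(t)}$, which gives $M_k\le2e^\lambda M_{k+1}$. Hence $\mathcal C_1\le\mathcal C_{q_3}+O(q_3)$.
- Suppose $p_{\mathsf e}e^\lambda>1/2$. Since $p_{\mathsf e}e^\lambda\le2e^{-\eta\kappa}$, both $\kappa$ and $\lambda$ are bounded. Lemma 3 applies with $(q,u,m)=(q_3,\sqrt z,1)$ and gives $\mathcal C_1\le\mathcal C_{q_3}+O(\sqrt z\ln N)$.

Finally, $D_n-b_n\ge(1-C_0^2\eta)z-1>0$. By Markov's inequality, for all $n$ and $t$,
$$-\ln\Pr\{d_n(t)\ge D_n\}\ge\lambda(D_n-b_n-\mathcal C_1)\ge(1-\eta)\big(1-2C_0^2\eta-o(1)\big)\mathcal E.$$
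Since $\eta$ can be arbitrarily small, $E^*\ge(1-o(1))\mathcal E$. ∎

## Appendix D: Proof of Theorem 2, Converse

Fix a $J$-threshold policy and put $\Lambda=N^{1-1/(2J)}$. For $1\le j\le J$, let
$$\tau_j=\lceil3DN^{(J-j)/(2J)}\rceil=\Theta(N^{1-j/(2J)}),\qquad k_j=4\tau_j,$$
and let $k_{J+1}=1$. Then $k_{j+1}\le\tau_j$ and $k_{j+1}N/\tau_j=O(\Lambda)$.

Let $y=\lceil C_1\sqrt{\tau_1}\rceil=o(\sqrt N)$, where the constant $C_1\ge5$ is chosen below. Put $\beta_{n,j}=\min\{b_{n,j},D+y\}$ and $\beta_{n,J+1}=D+y$. The bits of node $n$ are zero below $\beta_{n,1}$, and constant on each band $[\beta_{n,j},\beta_{n,j+1})$.

Say that $\mathcal A_j$ holds in a slot if at least $k_j$ nodes have $d_n\ge\beta_{n,j}-y$. Thus $\mathcal A_{J+1}$ is an outage.

**Step 1: $\mathcal A_1$ is not rare.** Fix a slot $s$, and let $W=\lfloor N/2\rfloor$. For node $n$, define four events:

- $V_n$: $d_n(t)\ge\beta_{n,1}$ for some $t\in[s,s+W]$.
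- $U_n$: node $n$ is not updated in slots $s,\dots,s+W-1$.
- $U_n'$: node $n$ would not be updated in these slots if its bits were reported as zero from slot $s$ on, with the same seed and steps.
- $F_n$: the steps of node $n$ in these slots sum to at least $2D$.

By the central limit theorem, $\Pr(F_n)\ge\pi_0$ for a constant $\pi_0=\pi_0(c)>0$. The event $U_n'$ does not depend on these steps, so it is independent of $F_n$.

Outside $V_n$, the true bits of node $n$ are zero throughout the window, so $U_n$ and $U_n'$ coincide. Also $U_n\cap F_n\subseteq V_n$. Hence $U_n'\cap F_n\subseteq V_n$, and
$$\Pr(U_n)\le\Pr(V_n)+\Pr(U_n')\le(1+1/\pi_0)\Pr(V_n).$$
At least $N/2$ of the events $U_n$ always occur. Therefore $\sum_n\Pr(V_n)\ge c_1N$, with $c_1=\pi_0/(2+2\pi_0)$.

Put $h_n=\beta_{n,1}-y$. We claim that
$$y^2\Pr(V_n)\le y^2\Pr\{d_n(s)\ge h_n\}+\sum_{t=s}^{s+W-1}\Pr\{d_n(t)\ge h_n\}.\tag{8}$$
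This is trivial if $h_n\le0$. Otherwise, the process $((d_n-h_n)^+)^2$ has drift at most $\mathbb 1\{d_n\ge h_n\}$, updates included. On $\{d_n(s)<h_n\}$ it starts at $0$. Stopping it when $d_n$ reaches $\beta_{n,1}$, or at time $s+W$, proves (8).

Sum (8) over $n$, average over $s$, and use $y^2+W\le N$. The lower time average of the expected number of nodes with $d_n\ge h_n$ is then at least $c_1y^2$. Choose $C_1$ so that $c_1y^2\ge2k_1$. As in Appendix B, the lower time average of $\Pr(\mathcal A_1)$ is at least $1/N$.

**Step 2: crossing a threshold.** Condition on any history ending in $\mathcal A_j$, and select $4\tau_j$ nodes that witness it. Apply Lemma 1 with $v=3y/\tau_j$. With probability at least
$$\exp(-4\tau_j-72y^2)=e^{-O(\Lambda)},$$
each selected node has step sum at least $2y$ over the next $\tau_j$ slots. At least $3\tau_j$ of them are not updated in that time, and these end with $d_n\ge\beta_{n,j}+y$.

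If $\tau_j$ of these nodes have $d_n\ge\beta_{n,j+1}-y$, then $\mathcal A_{j+1}$ already holds. Otherwise we can choose a group of $2\tau_j$ nodes with
$$\beta_{n,j}+y\le d_n<\beta_{n,j+1}-y.$$

**Step 3: crossing a band unseen.** Condition on the history so far. For each group member, sample in advance a walk $\omega_n$ of length $\tau_j$ started at $d_n$. Its steps drive the node until its next update, after which independent steps are used. This does not change the law of the system.

Let $\mathrm{Stay}_n$ be the event that $\omega_n$ remains in $[\beta_{n,j},\beta_{n,j+1})$. Let $\mathrm{Run}_n\subseteq\mathrm{Stay}_n$ be the event that it also ends at or above $\beta_{n,j+1}-y$. We have $2\sqrt{\tau_j}\le2y/5$. Apply Lemma 1 first with $v=0$, and then with $v=(\beta_{n,j+1}-y/2-d_n)/\tau_j\le1/2$. This gives
$$\Pr(\mathrm{Stay}_n)\ge e^{-1},\qquad\Pr(\mathrm{Run}_n)\ge e^{-O(N/\tau_j)}.$$
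All members stay with probability at least $e^{-2\tau_j}$.

Condition on this event and on the set $S$ of members that are not updated in the next $\tau_j$ slots. Then $|S|\ge\tau_j\ge k_{j+1}$. Replacing the walks $\omega_n$, $n\in S$, by other staying walks changes nothing that the scheduler observes, so it does not change $S$. These walks are therefore conditionally independent, each with its law given $\mathrm{Stay}_n$.

It follows that the first $k_{j+1}$ members of $S$ all run with conditional probability at least $e^{-O(k_{j+1}N/\tau_j)}=e^{-O(\Lambda)}$. In that case $\mathcal A_{j+1}$ holds.

Repeat Steps 2 and 3 for $j=1,\dots,J$. An outage follows $\mathcal A_1$ within $2\sum_j\tau_j\le N$ slots with conditional probability at least $e^{-O(\Lambda)}$. By Step 1,
$$\overline\Delta_\pi\ge\frac{e^{-O(\Lambda)}}{N^2(N+1)},$$
uniformly in the policy and its thresholds. Hence $E_J^*=O(\Lambda)$. ∎

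## Appendix E: Proof of Theorem 2, Achievability

Put $\Lambda=N^{1-1/(2J)}$ and $g=\lfloor(c-1)\sqrt N/(J+2)\rfloor$. All nodes use the thresholds and deadlines
$$b_j=\lceil\sqrt N\rceil+jg,\qquad\tau_j=\lfloor gN^{(J-j)/(2J)}\rfloor,\qquad1\le j\le J.$$
Then $b_J+\tau_J<D$, and $N/b_1^2\le\rho$ for a constant $\rho<1$.

Choose a constant integer $M$ with $\sigma:=1-(J-1)/M>\rho$. In every frame of $M$ slots, give one slot to each level $2,\dots,J$, and the remaining slots to level 1. Let $\tau=\lfloor\tau_1/2\rfloor$.

**The policy.** Time is divided into epochs of length $T$, and the following procedure restarts in each epoch.

- *Level 1.* Node $n$ joins a first-in first-out queue at appointment times $A_{n,0}<A_{n,1}<\cdots$. Let $r_{n,i}$ be the slot in which appointment $i$ is served. Let $H_{n,i}$ be the time from that update until $d_n$ reaches $b_1$. Set
 $$A_{n,i+1}=A_{n,i}+H_{n,i}+\tau.$$
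 The times $A_{n,0}$ are drawn independently from the law of $X_0$ in Lemma 2, with $X=H_{b_1}+\tau$. If any appointment waits more than $\tau$ slots, the policy *aborts* and idles for the rest of the epoch.
- *Levels $j\ge2$.* A node is *active* after its first level-1 update in the epoch. For each $j\ge1$, an active node receives a *$j$-mark* when it first reaches $b_j$ after its latest update. Any update erases all of its marks. For $j\ge2$, a level-$j$ slot updates a $j$-marked node if there is one.

Before an abort, $A_{n,i+1}\ge r_{n,i}+H_{n,i}$, so each appointment is known by the time it is due. The policy uses only threshold bits and its seed.

Let $\mathcal P_j$ be the event that there is no abort and that no $j$-mark in the epoch is ever more than $\tau_j$ slots old. On $\mathcal P_J$, every active node has $d_n\le b_J+\tau_J<D$ throughout the epoch.

**Step 1: level 1.** Between $r_{n,i}$ and its next visit to $b_1$, node $n$ has no marks and is not updated. Generate its steps from a fresh independent sequence after each level-1 update. Define $H_{n,i}$ from the $i$th such sequence, also if that sequence is never used. The appointments then form independent stationary renewal processes of total rate at most $\rho$.

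Suppose that an appointment at time $t$ waits more than $\tau$ slots. Let $s$ be the start of its busy period, and put $\ell=t-s+1$. Every level-1 slot in $[s,t+\tau]$ served an appointment from $[s,t]$. So $[s,t]$ contains at least $\sigma(\ell+\tau)-M$ appointments.

Choose a constant $\theta>0$ with $\rho(e^\theta-1)\le\sigma\theta$. Lemma 2 and a union bound over $(s,t)$ show that an abort has probability at most $T^2e^{-\theta(\sigma\tau-M)}$.

Without an abort, a 1-mark is at most
$$r_{n,i+1}-(r_{n,i}+H_{n,i})\le2\tau\le\tau_1$$
slots old. Hence $\Pr(\mathcal P_1^c)\le T^2e^{-\Omega(\Lambda)}$.

**Step 2: higher levels.** Suppose that $\mathcal P_j$ holds and $\mathcal P_{j+1}$ fails. Then some maximal run of slots in which $(j+1)$-marks are present lasts at least $\tau_{j+1}$ slots. Its first $\tau_{j+1}$ slots contain at least $k=\lfloor\tau_{j+1}/M\rfloor$ slots of level $j+1$. Each of these erases a distinct $(j+1)$-mark created in this window.

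Consider one such mark. By $\mathcal P_j$, the node moved from its last visit to $b_j$ up to $b_{j+1}$ in at most $\tau_j$ slots, without an update. Its steps in that interval sum to $g$. Intervals that belong to different marks of the same node are disjoint, so the $k$ sums involve disjoint sets of steps.

For a fixed window there are at most $N^3$ possible pairs of a node and an interval. By Hoeffding's inequality, each pair has step sum $g$ with probability at most $e^{-g^2/(2\tau_j)}$. A union bound gives
$$\Pr(\mathcal P_j\setminus\mathcal P_{j+1})\le T\big(N^3e^{-g^2/(2\tau_j)}\big)^k\le Te^{-\Omega(\Lambda)},$$
because $g^2/\tau_j=\Omega(N^{1/(2J)})$ and $kg^2/\tau_j=\Theta(\Lambda)$.

**Step 3: averaging.** Steps 1 and 2 give $\Pr(\mathcal P_J^c)\le JT^2e^{-c_2\Lambda}$ for a constant $c_2>0$, whatever the state at the start of the epoch. On $\mathcal P_J$, node $n$ can be in outage only up to slot $A_{n,0}+\tau$, whose mean is $O(N)$ by Lemma 2. Therefore
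$$\overline\Delta_\pi\le O(N/T)+JT^2e^{-c_2\Lambda}.$$
Taking $T=\lceil e^{c_2\Lambda/3}\rceil$ gives $E_J^*=\Omega(\Lambda)$. ∎
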